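# Heavy Hitters for Streaming Logistic Regression: Tight Space Bounds in Worst-Case Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the large weights of an $\ell_2$-regularized linear classifier from one pass over its training examples. Let $\kappa=1/\lambda$ be the inverse regularization strength. The main theorem of Mahankali and Woodruff [1] states a space bound of $\tilde O(\kappa^3/\varepsilon^2)$ for $\ell_2$ point query and $\ell_2$ heavy hitters, for long streams whose optimal weight vector is not too small. For the logistic loss, and a class of analytic losses containing it, we solve both problems in $\tilde O(\kappa^2/\varepsilon^2)$ space. The stream may have any length and any order, and the optimum may have any norm. We also prove that logistic regression requires $\tilde\Omega(\kappa^2/\varepsilon^2)$ bits for either problem, so the bound is tight up to logarithmic factors. Our algorithm keeps a few coordinates of each of many sampled examples. It removes the resulting bias by running stochastic gradient descent with random complex step sizes.

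## 1 Introduction

Examples $(x_t,y_t)\in\mathbb R^d\times\{-1,1\}$ with $\|x_t\|_2\le1$ arrive in a stream, in an order fixed by an adversary. The classifier of interest is

$$w_*=\arg\min_{w\in\mathbb R^d}\ \frac1T\sum_{t=1}^T\ell(y_tw^Tx_t)+\frac\lambda2\|w\|_2^2 .$$

When $d$ is too large to store $w_*$, one can still ask which features it relies on most. Following [1, 2], we consider two versions of this question.

**Problem 1** ($\ell_2$ Point Query). *Given $i\in[d]$, estimate $w_{*,i}$ to within $\varepsilon\|w_*\|_2$.*

**Problem 2** ($\ell_2$ Heavy Hitters). *Assuming $w_*\ne0$, list $O(1/\varepsilon^2)$ indices that include every $i$ with $|w_{*,i}|\ge\varepsilon\|w_*\|_2$.*

We take $0<\lambda\le1$ and put $\kappa=1/\lambda$. This parameter is large in practice: it ranges from $10^3$ to $10^5$ in the experiments of [1]. The notation $\tilde O,\tilde\Omega$ hides powers of $\log(dT\kappa/(\varepsilon\delta))$, where $\delta$ is the failure probability.

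### 1.1 Our Contributions

**Optimal space for logistic regression.** The table compares our bounds with those stated in [1], where $\tau$ is an assumed lower bound on $\|w_*\|_2$.

| Result | Problems | Space | Stream length |
|---|---|---|---|
| [1, Theorem 2.7] | 1 and 2 | $\tilde O(\kappa^3/\varepsilon^2)$ | $T\gtrsim\kappa^8/(\varepsilon\tau)^4$ |
| [1, Theorem 3.3] (impossible in worst-case order, see below) | 1 | $\tilde O(\kappa/\varepsilon^2)$ | $T\gtrsim\kappa^4/(\varepsilon\tau)^4$ |
| Theorem 2.2 | 1 and 2 | $\tilde O(\kappa^2/\varepsilon^2)$ | any |
| Theorem 4.2 | 1 or 2 | $\tilde\Omega(\kappa^2/\varepsilon^2)$ | even if arbitrarily long |

Our upper bound has three costs relative to the statement in [1]. It needs an analytic loss (Definition 1.1) rather than just a smooth one, it has more logarithmic factors, and it decodes the summary in $\tilde O(\kappa^2/\varepsilon^2)$ time before answering queries.

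**Worst-case data order.** The results of [1] are stated for arbitrary order and are derived from regret bounds. Low regret, however, does not force the average iterate to approach $w_*$ when the order is adversarial. Proposition 4.3 gives a one-dimensional stream on which both point query algorithms of [1] fail. Theorem 4.2 shows that no algorithm achieves the second row of the table in worst-case order. Our proofs use no result of [1].

**Complex step sizes.** We hash the features into about $\kappa/\varepsilon^2$ dimensions. We then sample up to about $\kappa^2/\varepsilon^2$ examples and keep only a few numbers from most of them. Gradient descent on this summary accumulates noise of size about $\varepsilon$ in each direction, and hence of norm about $\sqrt\kappa$. The nonlinearity of $\ell'$ can turn this noise into a large bias in a single coordinate.

To prevent this, we multiply each step by a complex random variable $\omega$ with $\mathbb E\omega=1$ and $\mathbb E\omega^j=0$ for all $j\ge2$. In expectation, a holomorphic function of the iterate then changes only by its first-order term, exactly as under noiseless gradient flow.

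### 1.2 Related work

**Heavy hitters for classification.** Tai, Sharan, Bailis and Valiant [2] introduced the problem, with an $\ell_1$ guarantee for randomly ordered streams. The $\ell_2$ versions are from [1], the work closest to ours. Our outer layer is CountSketch [3] with bit tests in the style of [4]. Lemma 2.1 is a variant of the batch theorems of [1, 2]; see also [5].

**Approximating the objective.** Alishahi, Munteanu, Omlor and Phillips [6] determine how many examples must be sampled to approximate a regularized classification objective. They count whole $d$-dimensional examples and measure error in objective value. Space lower bounds for approximating the logistic loss and for streaming SVMs appear in [7, 8]. Encoding information in Fourier coefficients on a cube of logarithmic dimension, as we do, comes from [9] and is also used in [8].

**Techniques.** Stefanski [10] used imaginary noise to debias analytic functions of a Gaussian mean, and complex time steps are used to cancel error terms in splitting methods [11]. Gradients of analytic losses are estimated from noisy or partly observed examples in [12, 13]. Our two kinds of samples follow the ideas of control variates [14] and multilevel Monte Carlo [15]. The control variate is learned by a variant of GLM-tron [16]. The condition $|\ell'''|\le|\ell''|$ is a complex version of Bach's [17]. We adapt to the unknown $\|w_*\|_2$ by Lepski's method [18].

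### 1.3 Preliminaries

**Definition 1.1** (Running Assumptions). *(1) On $\mathbb R$, we have $\ell\ge0$, $\ell(0)\le1$, $|\ell'|\le1$ and $0<\ell''\le1/4$. (2) $\ell$ extends holomorphically to the strip $|\operatorname{Im}u|<3/2$, where $|\ell'''|\le|\ell''|$.*

The logistic loss $\ell(u)=\ln(1+e^{-u})$ qualifies. It has $\ell''(u)=1/(4\cosh^2(u/2))$, and $|\ell'''/\ell''|=|\tanh(u/2)|\le1$ for $|\operatorname{Im}u|\le\pi/2$. The particular constants are immaterial, since replacing $\ell(u)$ by $\ell(u/C)/C$ and $\kappa$ by $C^3\kappa$ only rescales $w_*$. Thus $\ln\cosh(1-u)$ and the smoothed hinge $\frac12\big(\sqrt{(1-u)^2+1}+1-u\big)$ are also covered.

We absorb the labels, writing $x_t$ for $y_tx_t$. Expectations over $x$, or over its image $a$ below, are averages over the stream. The norm $\|\cdot\|$ is Euclidean, and $v^Tz$ involves no conjugation. A word holds one number. Arithmetic, elementary random sampling and evaluation of $\ell'$ take unit time. Set

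$$L=\Big\lceil C_0\log\frac{2dT\kappa}{\varepsilon\delta}\Big\rceil,\qquad \sigma=\frac{\varepsilon}{L^3},\qquad m=\lceil\kappa/\sigma^2\rceil_2,$$

where $\lceil\cdot\rceil_2$ rounds up to a power of two. Any known upper bound on the stream length can serve as $T$ here. The letters $c,C$ denote positive absolute constants independent of $C_0$, and $C_0$ is sufficiently large. In particular, $e^{-cL}$ absorbs any fixed power of $dT\kappa L/(\varepsilon\delta)$.

## 2 $\ell_2$ Point Query and Heavy Hitters

Let $r=\lceil1+\log_2d\rceil_2\le L$. Let $\mathrm{code}(i)\in\{\pm1\}^r$ consist of $+1$ followed by the binary digits of $i-1$, written as signs. Draw a pairwise independent hash function $h:[d]\to[m/r]$ and four-wise independent signs $s_i$. Define $R\in\mathbb R^{m\times d}$ by

$$Re_i=r^{-1/2}s_i\;e_{h(i)}\otimes\mathrm{code}(i).$$

For an example $x$, put $a=Rx$ if $\|Rx\|\le2$, and $a=0$ otherwise. Put $b=-\kappa\ell'(0)\,\mathbb E[Rx]$, and let $z_*\in\mathbb R^m$ solve

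$$z_*=b-\kappa\,\mathbb E\big[(\ell'(a^Tz_*)-\ell'(0))\,a\big].\tag{1}$$

This is the optimality condition of a strongly convex problem, so $z_*$ exists and is unique.

**Lemma 2.1** (Hashing the Features). *With probability at least $0.98$ over $R$, we have $\|z_*-Rw_*\|\le C\sigma\sqrt L\,\|w_*\|$ and $\|z_*\|\le2\|w_*\|\le3\sqrt\kappa$.*

Algorithm 2, in the next section, estimates all coordinates of $z_*$ given an upper bound $\Gamma$ on its norm. Algorithm 1 tries every relevant $\Gamma$.

> **Algorithm 1.** Run $L$ independent repetitions of the first three procedures.
>
> **Initialization.** Draw $R$. Start a copy of Algorithm 2 for each power of two $B\in[1,6\sqrt\kappa]$.
>
> **Update$(x)$.** Add $Rx$ to a running sum, and pass $a$ to every copy.
>
> **Decode.**
> 1. Compute $b$. If $b=0$, set $\hat z=0$ and go to step 4.
> 2. For each $\Gamma\in2^{\mathbb Z}$ with $\|b\|/(2\kappa)\le\Gamma\le\min(2\|b\|,6\sqrt\kappa)$, obtain $\hat z^\Gamma$ from the copy with $B=\max(1,\Gamma)$.
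> 3. For each $j\in[m]$, intersect the intervals $[\hat z_j^\Gamma-2\sigma\Gamma,\hat z_j^\Gamma+2\sigma\Gamma]$ in decreasing order of $\Gamma$. Let $\hat z_j$ be any point of the last nonempty intersection.
> 4. The estimate of $w_{*,i}$, computed on demand, is $\sqrt r\,s_i\hat z_{(h(i),1)}$. Each of the $m/r$ buckets nominates the index, if any, whose code matches the signs of $\hat z$ in that bucket up to a global sign.
>
> **Query.** For point query, return the median of the $L$ estimates. For heavy hitters, return the (at most) $\lceil2/\varepsilon^2\rceil$ nominated indices whose medians are largest in absolute value.

**Theorem 2.2** ($\ell_2$ Point Query and Heavy Hitters). *Let $\ell$ satisfy Definition 1.1 and let $\varepsilon,\delta\in(0,1)$. For every fixed stream, with probability at least $1-\delta$, Algorithm 1 solves Problems 1 and 2 for all indices and all prefixes simultaneously, where $w_*$ is the minimizer for the prefix. It uses*

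$$O(\kappa^2\varepsilon^{-2}L^{16})$$

*words. The expected time to process the stream is $\tilde O\big(\sum_t(1+\mathrm{nnz}(x_t))\big)+\mathrm{poly}(\kappa L/\varepsilon)$. Decoding and listing the heavy hitters take $\tilde O(\kappa^2/\varepsilon^2)$ time, after which a point query takes $\tilde O(1)$ time. If the input entries are $O(L)$-bit fixed-point numbers, the state kept between examples has $\tilde O(\kappa^2/\varepsilon^2)$ bits.*

Appendix A contains the proofs.

## 3 Gradient Descent with Complex Step Sizes

**Theorem 3.1** (Recovering the Hashed Weights). *Let $1\le B\le6\sqrt\kappa$. Algorithm 2 summarizes a stream of at most $T$ vectors $a\in\mathbb R^m$ with $\|a\|\le2$ in $O(\kappa^2L^8/\sigma^2)$ words. Fix $b$, let $z_*$ solve (1), and let $\Gamma>0$ satisfy $\Gamma\ge\|z_*\|$ and $\max(1,\Gamma)=B$. Then $\mathrm{Decode}(b,\Gamma)$ takes $O(\kappa^2L^8/\sigma^2)$ time. With probability $1-O(L^{-3})$, its output satisfies $\|\hat z^\Gamma-z_*\|_\infty\le2\sigma\Gamma$.*

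**Normalization.** Let $Q$ be the orthogonal $m\times m$ Hadamard matrix with independent random column signs [19], and let $\theta=\min(1,\Gamma)$. In the rest of this section and in Appendix B, the symbols $a,b,z_*$ stand for $Qa,\ Qb/\theta,\ Qz_*/\theta$. Then $\|z_*\|\le B$ and

$$z_*=b-\kappa\,\mathbb E[\phi(a^Tz_*)a],\qquad\text{where }\ \phi(u)=\frac{\ell'(\theta u)-\ell'(0)}\theta .$$

Let $\Pi$ be the projection of $\mathbb C$ onto the strip $|\operatorname{Im}u|\le1/4$. We extend $\phi$ from that strip to all of $\mathbb C$ by

$$\psi(u)=\phi(\Pi u)+u-\Pi u .$$

**The step size.** Let $\omega=2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/2\pi$ on $[-\pi,\pi]$. Then $\mathbb E\omega=1$ and $\mathbb E\omega^j=0$ for $j\ge2$. So every $f$ holomorphic near the closed disc of radius 2 satisfies

$$\mathbb Ef(\omega)=f(0)+f'(0).\tag{2}$$

**The summary.** We keep *coarse* samples (subscript 0) and *fine* samples (subscript 1), with parameters

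$$n_0=\frac{\kappa^2L^3}{\sigma^2B^2},\qquad k_0=\lceil B^2L\rceil_2,\qquad n_1=\frac{\kappa L^3}{\sigma^2},\qquad k_1=\lceil\kappa L^4\rceil_2 .$$

Note that $k_0\le k_1\le m$. We compress a vector $a$ in three ways.

- $Pa$, where $P\in\mathbb R^{k_0\times m}$ has independent entries $\pm k_0^{-1/2}$ and is shared by all samples.
- $\tilde a$, with parameter $k\in\{k_0,k_1\}$. Split $[m]$ into $k$ equal blocks, keep one uniformly random coordinate of $a$ in each block, and multiply by $m/k$.
- $\hat a=\frac m{k_1}\sum_{l=1}^N\omega_la_{j_l}e_{j_l}$. Here $N$ is Poisson with mean $k_1$, the $j_l$ are uniform in $[m]$, and the $\omega_l$ are copies of $\omega$.

All these random choices are independent.

> **Algorithm 2.**
>
> **Initialization.** Draw $Q$ and $P$. Create $\lceil2n_0L\rceil$ coarse slots and $\lceil2n_1L\rceil$ fine slots.
>
> **Update$(a)$.** The $t$-th vector overwrites each slot independently with probability $1/t$. A coarse slot keeps $Pa$ and $\tilde a$ with $k=k_0$. A fine slot keeps $Pa$, $\hat a$, and $\tilde a$ with $k=k_1$.
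>
> **Decode$(b,\Gamma)$.** Start from $z=0\in\mathbb C^m$ and $\zeta=0\in\mathbb R^{k_0}$. For time $s\in[0,L]$, let $\dot z=b-z$ between the rings of two independent Poisson clocks of rates $n_0$ and $n_1$. At a ring, take an unused slot of the corresponding kind and a fresh $\omega$. Put $p=\langle Pa,\zeta\rangle$ and $q=\phi(p)$.
>
> - *Coarse step.* Set $z\leftarrow z-\frac\kappa{n_0}\,\omega\,q\,\tilde a$.
> - *Fine step.* Put $u=\hat a^Tz$, $\alpha=\operatorname{Re}u$ and $\varrho=\phi(\alpha)-\phi(\mathrm{clip}_{[p-1,p+1]}\alpha)$. Set $z\leftarrow z-\frac\kappa{n_1}\,\omega\,(\psi(u)-q)\,\tilde a$. Replace $\zeta$ by the projection of $\zeta+\varrho Pa/18$ onto the ball of radius $2B$ about the origin.
>
> Return $\theta\,Q^T\operatorname{Re}z$.

If a clock runs out of slots, or some $N$ exceeds $2k_1$, the algorithm returns 0. This has probability at most $e^{-L}$, so we analyze the process without these limits.

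The number $q$ is a cheap prediction of $\phi(a^Tz_*)$. Coarse steps apply this prediction, and fine steps correct it and train the predictor $\zeta$.

**A comparison process.** For the analysis we define a process $y$ that starts at $z_*$ and uses the same random choices as $z$. Put

$$u_*=a^Tz_*,\qquad\bar q=\phi(\mathrm{clip}_{[u_*-2,u_*+2]}\,p),$$
$$\xi=(\hat a-a)^Ty,\qquad\xi^\circ=\xi\,\mathbf 1[|\xi|\le1/8],\qquad u'=a^Ty+\xi^\circ .$$

Between rings, $\dot y=b-y-\kappa\,\mathbb E[\bar qa]$. At coarse and fine steps, respectively, $y$ jumps by

$$J_0=-\frac\kappa{n_0}\,\omega\,q\,(\tilde a-a),\qquad J_1=-\frac\kappa{n_1}\,\omega\,(\psi(u')-\bar q)\,\tilde a .$$

Let $V$ consist of the stream vectors $a$, the vectors $e_j$, and the vectors $Qe_j$. Let $\Phi_\tau$ be the flow of $\dot z=-G(z)$ on $\mathbb C^m$, where $G(z)=z-b+\kappa\,\mathbb E[\psi(a^Tz)a]$. Call a point $y$ *$t$-safe* if

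$$|v^T(\Phi_\tau(y)-z_*)|\le\sigma\qquad\text{for all }v\in V\text{ and }\tau\in[0,t].$$

Let $\varsigma$ be the infimum of the times $s\le L$ at which $y_s$ is not $(L-s)$-safe, with $\varsigma=\infty$ if there are none.

**Lemma 3.2** (Error in Fixed Directions). $\Pr[\varsigma\le L]\le e^{-cL}$.

**Lemma 3.3** (Error in Norm). $\Pr[\varsigma=\infty\text{ and }\|z_L-y_L\|>\sigma B]=O(L^{-3})$.

Appendix B proves these lemmas and Theorem 3.1.

## 4 A Matching Lower Bound

In this section $\ell$ is the logistic loss and $0<\varepsilon\le1/30$. We construct one prefix from which a suffix can make any one of $N$ features heavy, without using those features.

**Lemma 4.1** (Selecting a Heavy Feature). *There are integers $k=O(\log(\kappa/\varepsilon))$ and $N=\Omega\big(\kappa^2\varepsilon^{-2}/\log^{22}(\kappa/\varepsilon)\big)$, and lists $S,S_1,\dots,S_N$ of examples in $\mathbb R^N\times\mathbb R^{k+1}$, with the following properties.*

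1. *The examples in each $S_i$ vanish on $\mathbb R^N$.*
2. *The minimizer for $S$ followed by $S_i$ satisfies $w_{*,i}\ge3\varepsilon\|w_*\|>0$.*
3. *The $S_i$ have equal length, $N$ and all lengths are at most $\mathrm{poly}(\kappa/\varepsilon)$, and all entries have $O(\log(\kappa/\varepsilon))$ bits.*

**Theorem 4.2** (Space Lower Bound). *A one-pass algorithm that solves Problem 1 or Problem 2 at the end of every stream, with probability $9/10$ per query, keeps $\Omega\big(\kappa^2\varepsilon^{-2}/\log^{22}(\kappa/\varepsilon)\big)$ bits between examples. This holds with $d,T\le\mathrm{poly}(\kappa/\varepsilon)$ and $O(\log(\kappa/\varepsilon))$-bit entries. It remains true when $T$ is multiplied by any positive integer.*

Finally, we record why averaging online gradient descent does not work in worst-case order.

**Proposition 4.3.** *Let $d=1$ and $\lambda=1$. Let the stream be $T/2$ copies of $x=1$ followed by $T/2$ copies of $x=0$. The minimizer $w_*>0$ does not depend on $T$. For step sizes $\eta/\sqrt t$ with any fixed $\eta>0$, the average iterate of online gradient descent tends to a limit strictly below $w_*$.*

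When $d=1$, the sparse JL matrix in [1] is a single unit column, so Algorithms 1 and 2 of [1] both report this average. The proofs for this section are in Appendix C.

## A Proofs for Section 2

Write $W=\|w_*\|$ and $\phi_1=\ell'-\ell'(0)$. Comparing the objective at $w_*$ and at $0$ gives $W^2\le2\kappa$.

**Proof of Lemma 2.1.** The columns of $R$ are unit vectors, and two of them are orthogonal unless they hash to the same bucket. Expanding the square and using four-wise independence gives

$$\mathbb E_R\big(\langle Rv,Rv'\rangle-\langle v,v'\rangle\big)^2\le\frac{2r}m\|v\|^2\|v'\|^2\le\frac{2L\sigma^2}\kappa\|v\|^2\|v'\|^2.\tag{3}$$

Put $g=z_*-Rw_*$, $D=\phi_1(a^Tz_*)-\phi_1(x^Tw_*)$ and $\chi=\langle Rx,Rw_*\rangle-x^Tw_*$. Apply $R$ to the optimality condition $w_*=-\kappa\,\mathbb E[\ell'(x^Tw_*)x]$ and subtract from (1). This gives

$$g=-\kappa\,\mathbb E[Da]+\rho,\qquad\rho=\kappa\,\mathbb E\big[\phi_1(x^Tw_*)\,Rx\,\mathbf 1[\|Rx\|>2]\big].$$

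The function $\phi_1$ is increasing and 1-Lipschitz. So when $a=Rx$, we have $D\,a^Tg\ge D^2-D\chi\ge-\chi^2/4$. The bound $D\,a^Tg\ge-\chi^2/4$ is trivial when $a=0$. Therefore $\|g\|^2\le\frac\kappa4\mathbb E\chi^2+\|\rho\|\|g\|$, which implies

$$\|g\|\le\tfrac12\sqrt{\kappa\,\mathbb E\chi^2}+\|\rho\|.$$

If $\|Rx\|>2$, then $\|Rx\|\le(\|Rx\|^2-\|x\|^2)^2$. Thus (3) gives $\mathbb E_R\|\rho\|\le2L\sigma^2W$ and $\mathbb E_R\|g\|\le C\sigma\sqrt L\,W$. Markov's inequality gives the first claim with probability $0.99$. By (3), $\|Rw_*\|\le1.5W$ with probability $0.99$, and the second claim follows. ∎

**Proof of Theorem 2.2.** Fix a prefix and a repetition, and suppose the conclusion of Lemma 2.1 holds. Equation (1) gives $\|z_*\|^2\le\langle z_*,b\rangle$ and $\|b\|\le(1+\kappa)\|z_*\|$. If $b=0$, then $\hat z=z_*=0$. Otherwise, one of the at most $L$ guesses, say $\Gamma_0$, lies in $[\|z_*\|,2\|z_*\|)$.

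By Theorem 3.1, with probability $1-O(L^{-2})$ all intervals with $\Gamma\ge\Gamma_0$ contain the true coordinate. Step 3 then reaches $\Gamma_0$, so $\|\hat z-z_*\|_\infty\le4\sigma\Gamma_0\le16\sigma W$. Hence

$$\sqrt r\,\|\hat z-Rw_*\|_\infty\le C\sigma LW\le\varepsilon W/20 .$$

Fix $i$. Entry $(h(i),j)$ of $\sqrt r\,Rw_*$ is $s_i\,\mathrm{code}(i)_j\,w_{*,i}$ plus a term with second moment at most $rW^2/m$. By Chebyshev's inequality, all $r$ of these terms are at most $\varepsilon W/20$ in absolute value, except with probability $400r^2/(m\varepsilon^2)\le0.01$. So with probability at least $0.9$, the repetition estimates $w_{*,i}$ to within $\varepsilon W/10$, and nominates $i$ if $|w_{*,i}|\ge\varepsilon W>0$.

Apply a Chernoff bound over the repetitions, and a union bound over indices and prefixes. With probability $1-\delta$, all medians have error at most $\varepsilon W/10$ and all heavy indices are nominated. A heavy index has a median of magnitude at least $0.9\varepsilon W$. Every index with such a median has $|w_{*,i}|\ge0.8\varepsilon W$, and there are fewer than $2/\varepsilon^2$ of those. So the output contains every heavy index.

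There are $O(L^2)$ copies of Algorithm 2 and $O(L^2)$ calls to its decoder. This gives the space and decoding time. Computing $Rx$ takes $O(r\cdot\mathrm{nnz}(x))$ time. Each slot is overwritten $O(L)$ times in expectation, at cost $\mathrm{poly}(m)$ each. Its next replacement time can be drawn in advance and held in a priority queue, which gives the processing time.

Finally, the weights $\omega_l$ in $\hat a$ can be drawn at decoding time. Every stored data value is then a known scalar times a signed sum of input entries, which gives the bound in bits. ∎

## B Proofs for Section 3

### B.1 Basic estimates

The matrix $P$ preserves a fixed inner product $\langle v,v'\rangle$ to within $\eta\|v\|\|v'\|$, for $\eta\le1$, except with probability $4e^{-c\eta^2k_0}$ [20]. Combine this with Hoeffding's inequality for $Q$. With probability $1-e^{-cL}$, every stream vector $a$ satisfies

$$\begin{gathered}\|a\|_\infty\le\sqrt{L/m},\qquad\|z_*\|_\infty\le B\sqrt{L/m},\\ \|Pa\|\le3,\qquad\|Pz_*\|\le2B,\qquad|\langle Pa,Pz_*\rangle-a^Tz_*|\le1/4.\end{gathered}\tag{4}$$

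Fix such $Q$ and $P$. The slots are then independent, and each holds a uniformly random stream vector. We always have $|q|\le2$, because either $\theta=1$ and $|\phi|\le2$ on $\mathbb R$, or $B=1$ and $|p|\le6$.

Given $a$, both $\tilde a$ and $\hat a$ have mean $a$. The bound on $\|a\|_\infty$ gives, for all $g\in\mathbb C^m$,

$$\|\tilde a\|^2\le\frac{Lm}k,\qquad\mathbb E|g^T(\tilde a-a)|^2\le\frac Lk\|g\|^2,\qquad\mathbb E|g^T(\hat a-a)|^2\le\frac{4L}{k_1}\|g\|^2.\tag{5}$$

On the strip $|\operatorname{Im}u|<3/2$ we have $|\phi''|\le|\phi'|$. So $\phi'$ has no zeros there, and its holomorphic logarithm satisfies

$$|\log\phi'(u)-\log\phi'(u')|\le|u-u'|.\tag{6}$$

**Lemma B.1.** *The map $\psi$ is $C$-Lipschitz. For $u,u'\in\mathbb C$ with real parts $\alpha,\alpha'$, put*

$$D=\psi(u)-\psi(u'),\qquad\mathcal D=\operatorname{Re}\big[\overline{(u-u')}\,D\big],\qquad\mathcal D_0=(\alpha-\alpha')(\phi(\alpha)-\phi(\alpha')).$$

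*Then $\mathcal D\ge c\,(|D|^2+\mathcal D_0)$.*

*Proof.* At a point $v\in\mathbb C$, put $\gamma=\phi'(\operatorname{Re}v)\le1/4$ and $g=\phi'(\Pi v)$. By (6), $|g-\gamma|\le0.3\gamma$. Let $\partial_h\psi$ be the derivative in the direction $h=h_1+\mathrm ih_2$.

Inside the strip, $\partial_h\psi=gh$, so $\operatorname{Re}[\bar h\,\partial_h\psi]\ge0.7\gamma|h|^2$. Outside it, $\partial_h\psi=gh_1+\mathrm ih_2$, so

$$\operatorname{Re}[\bar h\,\partial_h\psi]=h_1^2\operatorname{Re}g+h_1h_2\operatorname{Im}g+h_2^2\ge\tfrac12(\gamma h_1^2+h_2^2).$$

In both cases $|\partial_h\psi|\le C|h|$ and $\operatorname{Re}[\bar h\,\partial_h\psi]\ge c(|\partial_h\psi|^2+\gamma h_1^2)$. Take $h=u-u'$, integrate along the segment from $u'$ to $u$, and apply Jensen's inequality. ∎

Consequently $G$ is $C\kappa$-Lipschitz and monotone. So $\Phi_\tau$ is 1-Lipschitz, and it fixes $z_*$.

**Lemma B.2.** *Fix a stream vector $a$ and a $0$-safe point $y$. Then $|u'-u_*|\le1/4$, and over the choice of $\hat a$,*

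$$|\mathbb E\psi(u')-\psi(a^Ty)|\le Ce^{-L},\qquad\mathbb E|\xi-\xi^\circ|^2\le e^{-L}.$$

*Proof.* The first claim holds because $\sigma+1/8\le1/4$. In particular, $\psi=\phi$ at $u'$ and at $a^Ty$.

Let $X=ma_jy_j/k_1$ for a uniform $j\in[m]$. The compound Poisson formula and (2) give, for every $t\in\mathbb C$,

$$\mathbb Ee^{t\xi}=\exp\big(k_1\mathbb E[e^{t\omega X}-1]-t\,a^Ty\big)=1 .$$

Hence $\mathbb E\xi^l=0$ for all $l\ge1$.

Safety gives $\|y-z_*\|_\infty\le\sigma\le\sqrt{2\kappa/m}$. With (4), this yields $|X|\le CL\sqrt\kappa/k_1$. So $|X|\le C/L^3$ and $k_1|X|^2\le C/L^2$. For real $t=\pm L^{3/2}$, the compound Poisson formula now gives

$$\mathbb Ee^{t\operatorname{Re}\xi}\le\exp(4t^2k_1\max|X|^2)\le e^{CL},$$

and likewise for $\operatorname{Im}\xi$. Since $|x|^L\le(L/|t|)^Le^{|tx|}$ for real $x$, we get $\mathbb E(8|\xi|)^L\le(C/\sqrt L)^L\le e^{-L}$. This proves the last claim.

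By (6), the function $f(v)=\phi(a^Ty+v)-\phi(a^Ty)$ is bounded by $C$ on $|v|\le1$. So its Taylor coefficients are bounded by $C$. Its Taylor polynomial $f_L$ of degree $L$ has $\mathbb Ef_L(\xi)=0$. The difference $|f(\xi^\circ)-f_L(\xi)|$ is at most $C8^{-L}$ when $|\xi|\le1/8$, and at most $C(8|\xi|)^L$ otherwise. Taking expectations proves the middle claim. ∎

### B.2 The effect of one jump on the flow

Put

$$\gamma_a=\phi'(a^Tz_*),\qquad\Lambda=I+\kappa\,\mathbb E[\gamma_aaa^T],\qquad\|g\|_\Lambda=\|\Lambda^{1/2}g\|,\qquad K(\tau)=\frac1{\tau+1/\kappa}.$$

The spectrum of $\Lambda$ lies in $[1,2\kappa]$, so $\|\Lambda e^{-\tau\Lambda}\|\le2K(\tau)$. Let $*$ denote convolution on $[0,\tau]$. Direct integration shows that $\int_0^LK\le L$, and that $K*K\le2\ln(1+\kappa L)K\le LK$ on $[0,L]$. Let $Y\ge0$ be bounded on $[0,t]$ with $t\le L$, and let $\beta\ge0$ be a constant. Considering $\sup Y/K$ shows that

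$$Y\le\beta K+\tfrac1{2L}K*Y\quad\Longrightarrow\quad Y\le2\beta K.\tag{7}$$

**Lemma B.3.** *Let $y$ be $t$-safe and $\tau\le t\le L$. Then $\Phi_\tau$ is holomorphic on the ball of radius $1/10$ about $y$. Let $J$ be a random vector with $\|J\|\le\sigma$ and $\mathbb E|g^TJ|^2\le\nu\|g\|_\Lambda^2$ for all $g\in\mathbb C^m$. Then every $v$ satisfies*

$$\mathbb E\big|v^T(\Phi_\tau(y+J)-\Phi_\tau(y))\big|^2\le32\,\nu K(\tau)\|v\|^2 .$$

*Proof.* Along a trajectory started in the ball, every margin $a^Tz$ stays within $\sigma+1/5<1/4$ of the real number $a^Tz_*$. The field $G$ is holomorphic near such points, so $\Phi_\tau$ is holomorphic on the ball.

*The linear part.* The Jacobian of $G$ at $\Phi_s(y)$ is the complex symmetric matrix $A_s=I+\kappa\,\mathbb E[\phi'(a^T\Phi_s(y))aa^T]$. By (6) and Cauchy–Schwarz, $A_s=\Lambda^{1/2}(I+E_s)\Lambda^{1/2}$ with $\|E_s\|\le2\sigma$.

Fix $\tau$ and a unit vector $v$. Let $g_s$ solve $\dot g_s=-A_{\tau-s}g_s$ with $g_0=v$. Duhamel's formula reads

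$$\Lambda^{1/2}g_s=\Lambda^{1/2}e^{-s\Lambda}v-\int_0^s\Lambda e^{-(s-s')\Lambda}E_{\tau-s'}\Lambda^{1/2}g_{s'}\,ds' .$$

By Cauchy–Schwarz, $Y(s)=\|g_s\|_\Lambda^2$ satisfies $Y\le4K+32\sigma^2L\,K*Y$. So (7) gives $\|g_s\|_\Lambda^2\le8K(s)$.

*The remainder.* Let $h_s=\Phi_s(y+J)-\Phi_s(y)$, so that $\|h_s\|\le\sigma$. By (6),

$$\dot h_s=-A_sh_s-\kappa\,\mathbb E_a[\rho_{a,s}\,a],\qquad|\rho_{a,s}|\le C\gamma_a|a^Th_s|^2 .$$

It follows that $\frac d{ds}\|h_s\|^2\le-\|h_s\|_\Lambda^2$, and hence $\int_0^\tau\|h_s\|_\Lambda^2\,ds\le\sigma^2$. Differentiating $g_{\tau-s}^Th_s$ in $s$ gives

$$v^Th_\tau=g_\tau^TJ-\int_0^\tau\kappa\,\mathbb E_a[\rho_{a,s}\,a^Tg_{\tau-s}]\,ds .$$

Cauchy–Schwarz, applied jointly in $s$ and $a$, yields

$$|v^Th_\tau|^2\le2|g_\tau^TJ|^2+C\sigma^2\int_0^\tau\kappa\,\mathbb E_a\big[\gamma_a|a^Tg_{\tau-s}|^2|a^Th_s|^2\big]\,ds .$$

Put $Z(s)=\sup_{\|v\|=1}\mathbb E_J|v^Th_s|^2$. The vectors $g_s$ do not depend on $J$, and $\mathbb E_J|a^Th_s|^2\le4Z(s)$. Taking expectations gives $Z\le16\nu K+C\sigma^2K*Z$ on $[0,t]$. Now apply (7). ∎

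### B.3 Proof of Lemma 3.2

Consider a safe state. By Lemma B.2 and (6), $|\psi(u')-\bar q|\le C\gamma_a$. Together with (5) and $B\le6\sqrt\kappa$, this gives

$$\|J_1\|\le\frac{C\kappa}{n_1}\sqrt{\frac{Lm}{k_1}}\le\frac{C\sigma}{L^3},\qquad\|J_0\|\le\frac{C\kappa}{n_0}\sqrt{\frac{Lm}{k_0}}\le\frac{C\sigma B}{\sqrt\kappa L^3}\le\frac{C\sigma}{L^3}.$$

For every $g\in\mathbb C^m$, it also gives

$$n_1\mathbb E|g^TJ_1|^2\le\frac{C\kappa^2}{n_1}\,\mathbb E\Big[\gamma_a^2\Big(|a^Tg|^2+\frac{\|g\|^2}\kappa\Big)\Big]\le\frac{C\sigma^2}{L^3}\|g\|_\Lambda^2,$$

$$n_0\mathbb E|g^TJ_0|^2\le\frac{C\kappa^2L}{n_0k_0}\|g\|^2\le\frac{C\sigma^2}{L^3}\|g\|_\Lambda^2 .$$

Fix $v\in V$ and $t\le L$. Let $f_s(y)=v^T(\Phi_{t-s}(y)-z_*)$, and consider $f_s(y_s)$ stopped at $t\wedge\varsigma$. It starts at 0.

*Drift.* The semigroup property gives $\partial_sf_s(y)=f_s'(y)G(y)$. By Lemma B.3 we may apply (2) to the factor $\omega$ in $J_i$, which gives

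$$\mathbb E[f_s(y+J_i)-f_s(y)]=f_s'(y)\,\mathbb EJ_i .$$

Here $\mathbb EJ_0=0$ and $n_1\mathbb EJ_1=-\kappa\,\mathbb E[(\psi(u')-\bar q)a]$. Adding the motion between rings, the total drift is

$$f_s'(y)\;\kappa\,\mathbb E\big[(\psi(a^Ty)-\psi(u'))\,a\big].$$

Since $\|f_s'\|\le2$, Lemma B.2 bounds this by $C\kappa e^{-L}$. Its integral over $[0,L]$ is at most $\sigma/4$.

*Fluctuations.* The martingale part has jumps at most $C\sigma/L^3$. By Lemma B.3, its predictable quadratic variation is at most $C\sigma^2L^{-3}\int_0^LK\le C\sigma^2/L^2$.

We use Freedman's inequality in continuous time [21]. It states that a real martingale started at 0, with jumps at most $\beta$ and predictable quadratic variation at most $\nu$, ever exceeds $x$ with probability at most $\exp(-x^2/(2\nu+2\beta x))$. Apply it with $x=\sigma/8$ to the real and imaginary parts and their negatives. Except with probability $4e^{-cL^2}$, we get $|f_s(y_s)|\le\sigma/2$ for all $s\le t\wedge\varsigma$.

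*Conclusion.* Take a union bound over $v\in V$ and over $t$ in a grid on $[0,L]$ that contains $L$ and has mesh $\sigma/(\kappa^2L)$. Suppose that all these events hold and that $\varsigma\le L$. By right-continuity, there are $v\in V$ and $t\in[\varsigma,L]$ with $|v^T(\Phi_{t-\varsigma}(y_\varsigma)-z_*)|\ge\sigma$.

We have $\|y_\varsigma-z_*\|\le\sigma\sqrt m+\sigma\le C\sqrt\kappa$. So the flow from $y_\varsigma$ has speed at most $C\kappa^{3/2}$. Rounding $t$ up to the grid therefore changes the quantity above by at most $C\sigma/L$. This contradicts the bound $\sigma/2$. ∎

### B.4 Proof of Lemma 3.3

We work before time $\varsigma$, and use the notation of Lemma B.1 for the margins $u,u'$ of a fine step.

*The predictor.* Put $\zeta_*=Pz_*$, $p_*=\langle Pa,\zeta_*\rangle$ and $\varrho'=\phi(\alpha')-\phi(\mathrm{clip}_{[p-1,p+1]}\alpha')$. By (4) and Lemma B.2, both $u_*$ and $p_*$ are within 1 of $\alpha'$. Since $\phi$ is increasing and 1-Lipschitz,

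$$(\varrho-\varrho')^2\le(\phi(\alpha)-\phi(\alpha'))^2\le\mathcal D_0 .$$

We claim that $\varrho\,(p_*-p)\ge\frac12\varrho^2-\frac32\mathcal D_0$. This is trivial if $\varrho=0$. By symmetry, assume $\varrho>0$, that is, $\alpha>p+1$.

- If $\alpha'\ge p+1$, then $p_*-p\ge\alpha'-p-1\ge\varrho'$, and $\varrho\varrho'\ge\frac12\varrho^2-\frac12(\varrho-\varrho')^2$.
- If $\alpha'<p+1$, then $\varrho\le\phi(\alpha)-\phi(\alpha')$ and $p_*-p\ge\alpha'-\alpha$. So $\varrho(p_*-p)\ge-\mathcal D_0$ and $\varrho^2\le\mathcal D_0$.

The claim follows in both cases. Since $\|Pa\|\le3$ and $\|\zeta_*\|\le2B$, a fine step changes $\|\zeta-\zeta_*\|^2$ by at most

$$-\tfrac19\varrho(p_*-p)+\tfrac1{36}\varrho^2\le-\tfrac1{36}\varrho^2+C\mathcal D.\tag{8}$$

Next we bound $q-\bar q$, which vanishes unless $|p-u_*|>2$. If $p>u_*+2$, then (6) gives

$$q-\bar q=\int_{u_*+2}^p\phi'\le e\int_{u_*+1}^{p-1}\phi'\le e\,|\varrho'| .$$

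The case $p<u_*-2$ is symmetric. Hence

$$(q-\bar q)^2\le C(\varrho^2+\mathcal D).\tag{9}$$

*The difference $\Delta=z-y$.* Between rings, $\dot\Delta=-\Delta+\kappa\,\mathbb E[\bar qa]$. The coarse and fine jumps of $\Delta$ are

$$-\frac\kappa{n_0}\,\omega\,q\,a\qquad\text{and}\qquad-\frac\kappa{n_1}\,\omega\,(D-q+\bar q)\,\tilde a .$$

So its mean velocity is $-\Delta-\kappa\,\mathbb E[Da]$. Writing $\mathcal L$ for the generator of $(z,y,\zeta)$, we obtain

$$\mathcal L\|\Delta\|^2=-2\|\Delta\|^2-2\kappa\,\mathbb E\operatorname{Re}\big[\overline{a^T\Delta}\,D\big]+\frac{4\kappa^2}{n_1}\mathbb E\big[|D-q+\bar q|^2\|\tilde a\|^2\big]+\frac{4\kappa^2}{n_0}\mathbb E\big[q^2\|a\|^2\big].$$

For the second term, write $u-u'=a^T\Delta+\chi$, where $\chi=(\hat a-a)^T\Delta+\xi-\xi^\circ$. Lemma B.1 gives

$$2\operatorname{Re}\big[\overline{a^T\Delta}\,D\big]\ge2\mathcal D-2|\chi||D|\ge\mathcal D-C|\chi|^2 .$$

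By (5) and Lemma B.2, $\kappa\,\mathbb E|\chi|^2\le8L^{-3}\|\Delta\|^2+2\kappa e^{-L}$.

By (5), (9) and Lemma B.1, the third term is at most $C\kappa L^{-6}\,\mathbb E[\mathcal D+\varrho^2]$. The fourth is at most $C\sigma^2B^2/L^3$. Altogether,

$$\mathcal L\|\Delta\|^2\le-\|\Delta\|^2-\frac\kappa2\,\mathbb E\mathcal D+\frac{C\kappa}{L^6}\,\mathbb E\varrho^2+\frac{C\sigma^2B^2}{L^3}.\tag{10}$$

*A joint potential.* Let

$$U=\|\Delta\|^2+\frac\kappa{n_1L}\|\zeta-\zeta_*\|^2 .$$

By (8), the second summand contributes at most $\frac\kappa L\,\mathbb E[C\mathcal D-\varrho^2/36]$ to $\mathcal LU$. After adding (10), the coefficients of $\mathbb E\mathcal D$ and $\mathbb E\varrho^2$ are both negative. The second summand of $U$ is itself at most $16\sigma^2B^2/L^4$. Therefore

$$\mathcal LU\le-U+C\sigma^2B^2/L^3 .$$

Apply Dynkin's formula to $e^sU_s$ stopped at $L\wedge\varsigma$. Since $U\ge0$, localization and Fatou's lemma justify the resulting inequality. As $U_0\le2B^2$, we get

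$$\mathbb E\big[U_L\mathbf 1[\varsigma=\infty]\big]\le2e^{-L}B^2+C\sigma^2B^2/L^3=O(\sigma^2B^2/L^3).$$

Markov's inequality completes the proof. ∎

### B.5 Proof of Theorem 3.1

By Lemmas 3.2 and 3.3, with probability $1-O(L^{-3})$ the point $y_L$ is $0$-safe and $\|z_L-y_L\|\le\sigma B$. Then for every $j$,

$$|(Qe_j)^T(z_L-z_*)|\le\sigma+\sigma B\le2\sigma B .$$

Taking real parts and multiplying by $\theta$ gives error at most $2\sigma\Gamma$.

The slots, $P$ and $Q$ occupy $O(Ln_0k_0+Ln_1k_1+k_0m)=O(\kappa^2L^8/\sigma^2)$ words. To decode, store $e^s(z_s-b)$, which is constant between rings. A coarse step then takes $O(k_0)$ time and a fine step takes $O(k_1)$ time. Applying $Q$ or $Q^T$ takes $O(m\log m)$ time. ∎

## C Proofs for Section 4

**Proof of Lemma 4.1.** Let $M=\lceil C_1\log(\kappa/\varepsilon)\rceil$ for a large constant $C_1$.

Suppose first that $\kappa<M^{11}$. Take $N=\lfloor1/(16\varepsilon^2)\rfloor$, $k=0$, and empty lists $S_i$. Let $S$ be one example whose first $N$ entries equal $1/\lceil N\rceil_2$ and whose last entry is 0. Then $w_*$ is a positive multiple of this example, and the claims follow.

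Now let $\kappa\ge M^{11}$. Put $W=M^3$ and $\alpha=1/(16W)$. Let $k\ge0$ be the largest integer with

$$\mu:=\frac{\kappa\alpha}{4(k+1)2^{k/2}}\ge10\varepsilon W,$$

and let $N=2^k$. Then $N\le(\kappa/\varepsilon)^2$ and $k+1\le M$. Maximality of $k$ gives $\mu\le30\varepsilon W\le W$, and so

$$\sqrt N\ge\frac\kappa{1920\,\varepsilon M^7}\ge W .$$

*The prefix.* Identify $[N]$ with $\{0,1\}^k$. For $p\in\{0,1\}^k$, let $v_p=N^{-1/2}\sum_i(-1)^{\langle p,i\rangle}e_i$. Let $\beta_0=1/2$ and $\beta_j=(-1)^j$ for $j\ge1$, so that $\sum_{j\le n}\beta_j=(-1)^n/2$. The list $S$ consists of the examples

$$x_{p,j}=\frac12\Big(\beta_jv_p,\ \frac{(-p,\ j-1/2)}{k+1}\Big),\qquad p\in\{0,1\}^k,\quad0\le j\le k.$$

Each has norm at most 1. Each $S_i$ will have $(16W-1)|S|$ examples, so $S$ is an $\alpha$ fraction of the stream.

Fix $i$. We will make the gradient of the objective nearly vanish at

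$$w^\circ=\big(\mu e_i,\ 2M(k+1)\,(i,1)\big).$$

Both components of $w^\circ$ have norm at most $W$. The margin $x_{p,j}^Tw^\circ$ is within $1/2$ of $M(j-\frac12-\langle p,i\rangle)$. So $-\ell'(x_{p,j}^Tw^\circ)$ is within $e^{(1-M)/2}$ of $\mathbf 1[j\le\langle p,i\rangle]$. Up to an error of norm $e^{(1-M)/2}$, the contribution of $S$ to the first component of the gradient is therefore

$$-\frac\alpha{N(k+1)}\sum_p\frac{(-1)^{\langle p,i\rangle}}4\,v_p=-\frac{\alpha\,e_i}{4(k+1)\sqrt N}=-\lambda\mu e_i .$$

This cancels the first component of the regularizer's gradient.

*The suffix.* Let $g$ be the total contribution of $S$ and the regularizer to the second component of the gradient at $w^\circ$. Then $\|g\|\le\alpha+\lambda W\le1/(8W)$. Let $S_i$ consist of copies of $(0,\,t\,g/\|g\|)$, or of the zero vector if $g=0$.

The contribution of $S_i$ to the gradient points along $-g$. Its length is continuous in $t$ and is 0 at $t=0$. At $t=1/W$ the margin is at most 1, so the length is at least $(1-\alpha)/((1+e)W)\ge1/(8W)$. Choose $t\in[0,1/W]$ so that this contribution cancels $g$.

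Finally, round all entries toward zero to multiples of $2^{-M}$. The gradient at $w^\circ$ now has norm at most $e^{(1-M)/2}+CW\sqrt N\,2^{-M}\le\varepsilon/\kappa$. Strong convexity gives $\|w_*-w^\circ\|\le\varepsilon$. Thus $w_{*,i}\ge9\varepsilon W$ and $\|w_*\|\le2W$. ∎

**Proof of Theorem 4.2.** Alice holds a uniformly random $X\in[n]^N$, where $n$ is chosen below. The feature set is $[N]\times[n]$ together with the last $k+1$ coordinates of Lemma 4.1. She renames feature $i$ of $S$ as $(i,X_i)$, runs the algorithm on $S$, and sends its state to Bob. We give Bob the algorithm's random coins as well.

For any $i$, Bob can continue the stream with $S_i$ without knowing $X$. In the resulting minimizer, feature $(i,X_i)$ has weight at least $3\varepsilon\|w_*\|$. The other features $(i,\cdot)$ never occur, so they have weight 0.

For point query, take $n=2$. Bob queries $(i,1)$ and $(i,2)$, and the larger answer identifies $X_i$ with probability at least $0.8$. By Fano's inequality, the entropy of $X_i$ given the state and the coins is at most $0.73$ bits.

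For heavy hitters, let $n'=O(\varepsilon^{-2})$ bound the list size, and take $n=4n'^2$. The list contains $(i,X_i)$ with probability at least $0.9$. So the conditional entropy of $X_i$ is at most $1+\log_2n'+0.1\log_2n=0.6\log_2n$.

In either case, subadditivity of entropy shows that the state carries $\Omega(N)$ bits of information about $X$. Repeating every example the same number of times leaves $w_*$ unchanged, which proves the last assertion. ∎

**Proof of Proposition 4.3.** Let $p>0$ solve $p=1/(1+e^p)$. In the first half of the stream, once the step size is at most $4/5$, step $t$ multiplies the distance to $p$ by at most $1-\eta/\sqrt t$. So the average over this half tends to $p$.

In the second half, step $t$ multiplies the iterate by $1-\eta/\sqrt t$. These iterates sum to $O(\sqrt T)$, so the overall average tends to $p/2$.

The minimizer is the root of the increasing function $2w-1/(1+e^w)$. This function is negative at $p/2$, so $w_*>p/2$. Numerically, $p/2\approx0.201$ and $w_*\approx0.222$. ∎
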